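# Simulating Matrix Games using Two Spanning Trees and One Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spanning tree game, two players each pick a spanning tree of the same unweighted graph, and the first pays the second the number of common edges. Gupta, Goemans and Jaillet solved this game combinatorially whenever it has a symmetric equilibrium, as it does on a union of two disjoint spanning trees. We ask which games can arise otherwise, and show that one additional edge gives all of them. Every rational zero-sum matrix game can be converted, in nearly linear time, into a simple graph consisting of two spanning trees and one edge. The value and both sets of optimal strategies are preserved up to affine bijections. Computing the value is therefore P-complete, and solving the game to high accuracy is as hard as sparse linear programming. We also prove that a minor-closed class of graphs realizes every rational polytope as a set of optimal strategies if and only if it contains all planar graphs.

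**Keywords:** combinatorial games, spanning trees, lexicographically optimal bases, universality, P-completeness, graph minors

## 1. Introduction

Consider a zero-sum game on a connected graph $G=(V,E)$ in which each player selects a spanning tree and the row player loses one unit for every shared edge. The expected loss depends only on the edge marginals of the two mixed strategies, and these range over the spanning tree polytope $B(G)$. The value is

$$\operatorname{val}(G)=\min_{x\in B(G)}\max_{y\in B(G)}x^Ty .$$

Let $X(G)$ and $Y(G)$ be the polytopes of optimal marginals for the row and the column player.

This game is the running example of Gupta, Goemans and Jaillet (2016). They prove that it has a symmetric equilibrium exactly when every block of $G$ is uniformly dense. The equilibrium is then the lexicographically optimal base of Fujishige (1980). For instance, if $G$ is a union of two disjoint spanning trees, each player can toss a fair coin between the two. They leave open a combinatorial treatment of non-symmetric equilibria.

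One might expect these equilibria to be assembled from uniformly dense pieces, as the lexicographically optimal base is. This suggests a question: *which polytopes can $X(G)$ and $Y(G)$ be, and how far from uniformly dense must $G$ be before they become complicated?*

### 1.1 One edge away from symmetry

Adding an edge to a union of two disjoint spanning trees changes the lexicographically optimal base very little. The equilibria behave differently.

**First contribution:** We show that these graphs simulate every rational matrix game, with nearly linear overhead and maximum degree six (Theorem 4). In particular, $(X(G),Y(G))$ can be any pair of nonempty rational polytopes, up to affine isomorphism.

### 1.2 Complexity of the game

The game is solvable in polynomial time by linear programming. We show that the full generality of linear programming is already present in it.

**Second contribution:** Computing the value is P-complete. A high-accuracy algorithm for the game gives one with the same exponent for sparse linear programs. Adding one edge can also raise the number of trees needed for optimal play from two to $\Omega(|V|/\log|V|)$ (Corollary 9).

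### 1.3 Minor-closed classes

The graphs above contain expanders, so it is natural to ask which structural restrictions rule out universality.

**Third contribution:** Every pair of nonempty rational polytopes occurs on a planar graph. Conversely, if a minor-closed class omits some planar graph, then some cyclic polytope occurs for neither player on any graph of the class (Theorem 10).

**Comparison of the constructions.** The first construction is efficient and needs just one extra edge, although its hidden constant is very large. For the planar construction we claim neither property. The hardness results concern exact and high-accuracy solutions, and are consistent with learning algorithms that take time polynomial in $1/\epsilon$.

Sections 2 and 3 cover earlier work and background. Section 4 turns a matrix game into a covering program, and Section 5 turns that program into a graph. Section 6 treats minor-closed classes.

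## 2. Related work

Games in which one player picks a base and the other picks a single element have combinatorial solutions (Aziz et al., 2009; Szeszlér, 2017; Hellerstein and Lidbetter, 2023). Yao et al. (2026) study a search game in which the second player's strategy set is a sum of two simplices. Albin et al. (2018) minimize the expected overlap of two independent trees drawn from one distribution, a problem that decomposes into uniformly dense pieces. To our knowledge, no hardness or universality result was known for two opponents playing bases of the same matroid.

Several special families of linear programs are known to be as hard as the general case. They include two-commodity flow (Itai, 1978; Ding et al., 2022), positive linear programs (Trevisan and Xhafa, 1998), three-way transportation problems (De Loera and Onn, 2006), and relaxations of NP-hard problems (Průša and Werner, 2015, 2019). For the equivalence between matrix games and linear programs, see Adler and von Stengel (2026). The binary expansions and penalties in Section 4, and the crossover equations in Section 6, are standard ideas from this literature. We give the details because we must preserve both the primal and the dual optimal set.

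With two *different* partition matroids, the intersection game is fractional set cover, so hardness is immediate. The work here lies in using one unweighted graph for both players.

Neighborliness has been used as an obstruction to semidefinite representations with small blocks (Averkov, 2019). Our argument for excluded planar minors is in a similar spirit.

## 3. Preliminaries

For a matrix $A$, let $\operatorname{val}(A)=\min_p\max_q p^TAq$, where $p$ and $q$ are probability vectors. Let $X(A)$ and $Y(A)$ be the sets of optimal strategies. A strategy is $\epsilon$-*optimal* if it guarantees the value up to $\epsilon$. We write $P\cong Q$ if there is an affine bijection between $P$ and $Q$.

We identify subgraphs with their edge sets, and write $\chi(F)$ for the characteristic vector of $F$. If $r$ is the graphic rank function, then

$$B(G)=\{x\ge0:\ x(F)\le r(F)\ \ \forall F\subseteq E,\ \ x(E)=|V|-1\}.$$

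A set $F$ is *tight* for $x$ if $x(F)=r(F)$. We use four standard facts (Edmonds, 1971; Schrijver, 2003).

- **(F1)** A point $y\in B(G)$ maximizes $x^Ty$ if and only if every upper level set $\{e:x_e\ge t\}$ is tight for $y$. Minimizers are characterized in the same way by lower level sets.
- **(F2)** The face on which a connected subgraph $K$ is tight is $B(K)\times B(G/K)$. The polytope of a graph is the product of the polytopes of its blocks.
- **(F3)** If $G$ is loopless and 2-connected, then $\dim B(G)=|E|-1$, so a linear function that is constant on $B(G)$ has equal coefficients. A vector $x>0$ with $x(E)=|V|-1$ lies in the relative interior if $x(E[U])<|U|-1$ whenever $2\le|U|<|V|$. Relative interior points are exactly the marginals of distributions with full support on the spanning trees.
- **(F4)** Let $T\subseteq E$. If $y\in\mathbb R^T_+$ satisfies $y(F)\le r(F)$ for all $F\subseteq T$ and dominates a point of $B(G/(E\setminus T))$, then $y$ extends to a point of $B(G)$.

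To see (F4), raise the missing coordinates from zero, one at a time, as far as possible. The maximal tight set $F$ then contains $E\setminus T$, and domination gives $y(E\setminus F)\ge r(E)-r(F)$. This procedure preserves rationality.

We also use that, in a wheel, a proper vertex subset $U$ with $|U|\ge2$ spans at most $2|U|-3$ edges.

The following lemma is essentially due to Bohnenblust et al. (1950) and Gale and Sherman (1950).

**Lemma 1.** *Fix nonempty rational polytopes $P$ and $Q$. For every $b\ge1$ there is an integer matrix $A$, of fixed dimensions and with entries of $b+O(1)$ bits, such that $X(A)\cong P$, $Y(A)\cong Q$, and $Y(A)$ has $\ell_\infty$-diameter at most $2^{-b}$.*

**Proof.** Place each polytope rationally in a probability simplex of its own dimension. Shrink $Q$ by the factor $2^{-b}$ about a fixed rational point of $Q$. Write the facet inequalities in homogeneous integer form as $A_P^Tp\le0$ and $A_Qq\ge0$, and put

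$$A=\begin{pmatrix}0&A_P\\A_Q&0\end{pmatrix}.$$

Points of $P$ and $Q$, padded with zeros, guarantee the value $0$. Against relative interior points, the additional rows and columns are strictly worse, so no optimal strategy uses them. The remaining conditions for optimality are the facet inequalities. ∎

## 4. From matrix games to covering programs

Let $D$ be a nonnegative integer matrix. We view its $j$th row as a *constraint* in which variable $i$ occurs $D_{ji}$ times. Each occurrence is an *entry* of the constraint, and $d_i=\sum_jD_{ji}$. For a set $J_=$ of constraints and a variable $o$, consider

$$(LP0):\quad\max u_o\quad\text{s.t.}\quad(Du)_j=1\ \ (j\in J_=),\qquad(Du)_j\ge1\ \ (j\notin J_=).$$

A dual solution is a vector $\pi$, nonnegative outside $J_=$, for which $u_o+\pi^T(Du-\mathbf 1)$ is constant in $u$. The dual problem is to minimize this constant. We replace $(LP0)$ by the pair

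$$(LP1):\ \min\{w^Tu:Du\ge\mathbf 1\},\qquad(LP2):\ \max\{\mathbf 1^T\lambda:D^T\lambda=w,\ \lambda\ge0\},$$

whose common value we call $\tau$.

**Lemma 2.** *Suppose $(LP0)$ has an optimum and every optimal dual solution satisfies $\|\pi\|_\infty\le M-1$. Put $w=MD^T\chi(J_=)-\chi(\{o\})$. Then $(LP0)$ and $(LP1)$ have the same optimal solutions, and $\tau=M|J_=|-\max u_o$. The optimal solutions of $(LP2)$ are the vectors $\lambda=\pi+M\chi(J_=)$ with $\pi$ optimal. In particular, $\lambda_j\ge1$ on $J_=$.*

**Proof.** The translation identifies the feasible solutions of $(LP2)$ with the dual solutions satisfying $\pi\ge-M\mathbf 1$, and it preserves their order by objective value. All optimal $\pi$ are among these. By complementary slackness, every optimal solution of $(LP1)$ satisfies the constraints in $J_=$ with equality. On such points, $w^Tu=M|J_=|-u_o$. ∎

Now let $A$ be an $m\times n$ integer matrix with entries of absolute value less than $2^b$. Put $N=m+n+\operatorname{nnz}(A)$, $\kappa=2^{-\lceil\log_2(n+1)\rceil}$ and $\gamma=\kappa/(12\cdot2^b)$.

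**Lemma 3.** *In time $O(N(b+\log N))$ one can construct $D$, $J_=$ and an integer vector $w$ with the following properties.*

*(a) Every constraint has three or four entries, $1\le d_i\le3w_i$ for all $i$, and $\mathbf 1^Tw=O(N(b+\log N))$.*

*(b) The optimal sets of $(LP1)$ and $(LP2)$ are affinely isomorphic to $Y(A)$ and $X(A)$, respectively. Every optimal $u$ has coordinates in $[1/6,1/3]$, and $\tau=3|J_=|-\frac14-\gamma\operatorname{val}(A)$.*

*(c) A feasible $u$ with $w^Tu\le\tau+\delta$ yields, in linear time, a $(3\delta/\gamma)$-optimal column strategy for $A$.*

**Proof.** Let $\hat A=2^{-b}A$. We build a circuit whose nodes are sources $q_1,\dots,q_n,v$, constants $0$ and $1$, and gates. A gate $g$ has value $z_g=-(z_f+z_{f'})/2$, where $f$ and $f'$ are earlier nodes, possibly equal.

Such gates can negate, halve and average. Multiplication by an entry of $\hat A$ takes $O(b)$ gates by Horner's rule. Computing $\kappa$ times a sum of $k\le n+1$ terms takes $O(k+\log N)$ gates. Hence $O(N(b+\log N))$ gates suffice to obtain distinct output gates with values

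$$\kappa\big((\hat Aq)_k-v\big)\ \ (1\le k\le m),\qquad\kappa(\mathbf 1^Tq-1),\qquad z_o=\kappa v.$$

Give each node a variable $u_i=(3+z_i)/12$ and impose the following constraints. The last column is the residual $\rho_j=12((Du)_j-1)$.

| Imposed for | Constraint | Residual |
|---|---|---|
| each gate | $u_f+u_{f'}+2u_g=1$ | $z_f+z_{f'}+2z_g$ |
| the constant $0$ | $4u_i=1$ | $4z_i$ |
| the constant $1$ | $3u_i=1$ | $3(z_i-1)$ |
| the output $\kappa(\mathbf 1^Tq-1)$ | $4u_i=1$ | $4z_i$ |
| the first $m$ outputs, and $q_1,\dots,q_n$ | $4u_i\ge1$ | $4z_i$ |

This instance of $(LP0)$ maximizes $v$ subject to $\hat Aq\ge v\mathbf 1$, with $q$ a probability vector. Its optimal set is therefore isomorphic to $Y(A)$. On that set $|z_i|\le1$, so $u_i\in[1/6,1/3]$.

Call the constraints in the first three lines *defining*. The sources and the defining residuals form a system of affine coordinates. Changing one defining residual by $1$ changes every node by at most $1/2$.

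Write the multipliers of the other constraints as $p_k/4$ for the first $m$ outputs, $-\omega/4$ for the next output, and $\kappa\eta_l/4$ for $q_l$. When the defining residuals vanish,

$$z_o+\pi^T\rho=\kappa\big(v+p^T(\hat Aq-v\mathbf 1)-\omega(\mathbf 1^Tq-1)+\eta^Tq\big).$$

This is constant exactly when $\mathbf 1^Tp=1$ and $\eta=\omega\mathbf 1-\hat A^Tp$, and the constant is $\kappa\omega$. The multipliers of the defining constraints are then uniquely determined affine functions of $(p,\omega)$. Since $p,\eta\ge0$, the optimal dual solutions correspond to $p\in X(A)$ and $\omega=\operatorname{val}(\hat A)$.

Varying one defining residual shows that its optimal multiplier has absolute value at most $(1+\mathbf 1^Tp+|\omega|)/2\le3/2$. The other multipliers are at most $1/2$ in absolute value. Thus $\|\pi\|_\infty\le2$, and Lemma 2 with $M=3$ proves (b).

Each variable occurs $k\ge1$ times in equations and at most four times in inequalities. So $w_i\ge3k-1$ and $d_i\le k+4\le3w_i$. Also $\mathbf 1^Tw\le12|J_=|$, which proves (a).

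For (c), an optimal $\lambda$ gives $\lambda^T(Du-\mathbf 1)\le\delta$. Hence the residuals of the equations are nonnegative and sum to at most $12\delta$. Every node is thus within $6\delta$ of the value that the circuit computes from the sources. Moreover, $w^Tu\ge3|J_=|-u_o$ gives $z_o\ge\kappa\operatorname{val}(\hat A)-12\delta$. With $\delta'=\delta/\kappa$ we obtain

$$q\ge0,\qquad|\mathbf 1^Tq-1|\le9\delta',\qquad\hat Aq\ge(v-6\delta')\mathbf 1,\qquad v\ge\operatorname{val}(\hat A)-18\delta'.$$

Normalizing $q$ gives a $33\delta'$-optimal strategy for $\hat A$. If $q=0$, then $33\delta'>2$ and any strategy will do. Finally, $33\cdot2^b\delta'\le3\delta/\gamma$. ∎

## 5. Two spanning trees and one edge

We can now state the main theorem.

**Theorem 4.** *Given $A$ as above, one can construct in time $O(N(b+\log N))$ a simple graph $G$ of maximum degree at most six, and rationals $\alpha$ and $\beta>0$ with $1/\beta\le2^b\operatorname{poly}(N,b)$, such that:*

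*(i) $G$ is the disjoint union of two spanning trees and one edge;*

*(ii) $\operatorname{val}(G)=\alpha+\beta\operatorname{val}(A)$, $X(G)\cong X(A)$ and $Y(G)\cong Y(A)$;*

*(iii) an $\epsilon$-optimal column strategy for $G$ yields, in linear time, a $(3\epsilon/\beta)$-optimal column strategy for $A$.*

**Key idea:** We attach a sparse graph $T$ to a core $K$ that has one edge too many. The column player then favors $T$ and the row player favors $K$. In effect, the first sees $T$ with the core deleted, and the second sees $T$ with the core contracted. After contraction, $T$ consists of one wheel per variable, and the row player punishes any strategy that is not constant on each wheel. After deletion, $T$ has one short cycle per constraint, and these cycles impose $Du\ge\mathbf 1$ on the constants.

### 5.1 Variables and constraints

The following construction applies whenever $1\le d_i\le3w_i$ and each constraint has at least two entries.

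For each variable $i$, take a cycle of length $\sigma_i=60w_i$, called its *rim*. Choose $d_i$ of its edges as *ports*, one for each occurrence of $i$. Space them so that the paths between consecutive ports, called *buffers*, have at least 19 edges each.

For a constraint $j$ with $k$ entries, add vertices $a_1,\dots,a_k$. Join one end of its $l$th port to $a_l$ and the other end to $a_{l+1}$, with indices taken modulo $k$. This creates a cycle $\Theta_j$ of length $3k$. These cycles are vertex-disjoint. Finally, join every rim vertex that is not on a port to a new leaf.

The added vertices are *terminals* and the added edges are *spokes*. Let $T$ be the resulting graph, $Z$ its set of terminals, and $\sigma=\sum_i\sigma_i\ge|Z|$. Let $C_i$ consist of rim $i$ and its spokes. Then

$$|C_i|=2\sigma_i,\qquad|C_i\cap\Theta_j|=3D_{ji},$$

and identifying all terminals turns each $C_i$ into a wheel. If $y_e=1-u_i/3$ for all $i$ and all $e\in C_i$, then

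$$y(\Theta_j)=|\Theta_j|-(Du)_j,\qquad y(T)=2\sigma-40\,w^Tu.\tag{1}$$

**Lemma 5.** *Suppose $0\le y_e<18/19$ on $T$ and $y(\Theta_j)\le|\Theta_j|-1$ for all $j$. Then $y(F)\le r(F)$ for all $F\subseteq T$, with equality only if $F$ is a union of tight cycles $\Theta_j$.*

**Proof.** Every cycle of $T$ either is some $\Theta_j$ or contains a whole buffer. So $|F|-r(F)$ is at most the number of buffers and cycles $\Theta_j$ contained in $F$. These sets are disjoint. The positive numbers $1-y_e$ sum to more than $1$ on each buffer and to at least $1$ on each $\Theta_j$. Hence $|F|-r(F)\le|F|-y(F)$, with equality only as stated. ∎

### 5.2 The core

We need a standard expander. The proof of the next lemma is in Appendix A. Here $\partial U$ is the set of edges leaving $U$.

**Lemma 6.** *There are absolute constants $h\in(0,1]$ and $R=\lceil4/h\rceil$ such that, for every $\sigma$, one can construct in time $O(\sigma)$ a simple 4-regular graph $\hat K$ on a vertex set $W$ with the following properties.*

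*(a) The size $\nu=|W|$ satisfies $32\sigma/h<\nu=O(\sigma)$.*

*(b) $|\partial U|\ge\max\{4,\ h\min(|U|,\nu-|U|)\}$ for every nonempty $U\subsetneq W$.*

*(c) There are $\sigma$ specified vertices at pairwise distance greater than $2R$.*

Delete any one edge of $\hat K$ to get the *core* $K$. Identify the terminals with distinct specified vertices, and let $G=K\cup T$. This graph is simple, has maximum degree at most six, and has $\nu+\sigma$ vertices. The core has $2\nu-1$ edges. By (b), each nonempty $U\subsetneq W$ spans at most $2|U|-2$ of them. Put

$$\mu=\frac1{4\nu-2},\qquad c=\frac12-\mu=\frac{\nu-1}{2\nu-1}.$$

Let $\Phi$ be the face of $B(G)$ on which $K$ is tight. By (F2), it is the product of $B(K)$ and the polytopes of the wheels.

**Lemma 7.** *If $\xi\ge0$ is supported on $T$ and $\xi(C_i)=2\sigma_i$ for all $i$, then $c\mathbf 1+\mu\xi$ lies in the relative interior of $\Phi$.*

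**Proof.** The sums on $K$ and $C_i$ are $\nu-1$ and $\sigma_i$, as required. A proper vertex subset $U$ of the core with $|U|\ge2$ spans weight at most $c(2|U|-2)<|U|-1$. Such a subset of a wheel spans weight at most $(2|U|-3)/2+2\mu\sigma<|U|-1$. Now apply (F3). ∎

For an optimal solution $u$ of $(LP1)$, define $y(u)$ to be $1-u_i/3$ on $C_i$ and $t$ on $K$, where

$$\Gamma=\sigma-40\,w^Tu,\qquad t=\frac12-\frac{\Gamma+1/2}{2\nu-1}.$$

By (1), the weight of $T$ is $\sigma+\Gamma$, and the total weight is $|V|-1$. The values on $T$ lie in $[8/9,17/18]$. Therefore $0<\Gamma\le\sigma-1/2$ and $0<t<1/2$.

**Lemma 8.** *The vector $y=y(u)$ lies in $B(G)$. Every tight set other than $E$ is a union of cycles $\Theta_j$ with $(Du)_j=1$.*

**Proof.** It suffices to consider connected edge sets $F$. Lemma 5 handles $F\subseteq T$, so assume that $F\ne E$ contains a core edge. Let $U$ and $U'$ be the sets of core vertices and rim vertices of $F$, and put $g=y(F\cap T)-|U'|$. We must show that

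$$t|F\cap K|+g<|U|-1.\tag{2}$$

We have two bounds on $g$. First, Lemma 5 gives $g\le\max\{|U\cap Z|-1,0\}$. Second, assign to each rim vertex its spoke and the next rim edge. These two edges have total weight more than $1$, and they lie outside $F$ if the vertex lies outside $U'$. Hence $y(T\setminus F)\ge\sigma-|U'|$. This says that $g\le\Gamma$, with equality only if $T\subseteq F$.

**(A) $U=W$.** Since $t|K|+\Gamma=\nu-1$ and $F\ne E$, inequality (2) follows.

**(B) $\nu/2<|U|<\nu$.** Let $d=|\partial U|$, measured in $\hat K$, and let $k$ be the number of core edges inside $U$. Then $k\le2|U|-d/2$ and $|K|-k\le4(\nu-|U|)\le4d/h$. So

$$tk+\Gamma=\frac{k-1}2+\Big(\Gamma+\frac12\Big)\frac{|K|-k}{|K|}\le|U|-\frac d4-\frac12+\frac{4\sigma d}{h\nu}<|U|-\frac d8-\frac12.$$

As $d\ge4$, this proves (2).

**(C) $|U|\le\nu/2$.** Every component of $\hat K[U]$ has at least four boundary edges. Suppose a component has $k\ge2$ terminals. It then contains at least $R$ vertices within distance $R$ of each terminal, and these sets are disjoint. So it has at least $hkR\ge4k$ boundary edges. Summing over components gives $|\partial U|\ge4\max\{1,|U\cap Z|\}$. Since $t<1/2$ and $F\cap K\neq\emptyset$,

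$$t|F\cap K|<|U|-\frac{|\partial U|}4\le|U|-\max\{1,|U\cap Z|\}\le|U|-1-g.\qquad∎$$

### 5.3 The equilibria

**Proof of Theorem 4.** By Nash-Williams (1964), a graph with $k$ vertices and $2k-2$ edges splits into two spanning trees if every nonempty vertex set $U$ spans at most $2|U|-2$ edges. This applies to each wheel, and to $K-e$ for any core edge $e$. Combining the trees proves (i). We prove the rest in four steps.

**(a) Optimal solutions give equilibria.** Let $u$ and $\lambda$ be optimal for $(LP1)$ and $(LP2)$, and define

$$x(\lambda)=c\mathbf 1+40\mu\sum_j\lambda_j\chi(\Theta_j).$$

We have $40\sum_j3D_{ji}\lambda_j=120w_i=2\sigma_i$. By Lemma 7, $x(\lambda)$ lies in the relative interior of $\Phi$.

Each nonempty lower level set of $y(u)$ consists of $K$ and some of the $C_i$. So the set of best responses to $y(u)$ is exactly $\Phi$. Each upper level set of $x(\lambda)$ is either $E$ or a union of cycles $\Theta_j$ with $\lambda_j>0$. These sets are tight for $y(u)$, by (1) and complementary slackness. Hence $(x(\lambda),y(u))$ is an equilibrium.

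Evaluating $y(u)$ against the point $c\mathbf 1+\mu\chi(T)$ of $\Phi$ gives

$$\operatorname{val}(G)=c(|V|-1)+\mu(2\sigma-40\tau).\tag{3}$$

By Lemma 3, this equals $\alpha+\beta\operatorname{val}(A)$, where

$$\alpha=c(|V|-1)+\mu(2\sigma-120|J_=|+10),\qquad\beta=40\mu\gamma.$$

**(b) Decoding a column strategy.** Let $y$ be $\epsilon$-optimal. Choose an edge $e_i$ of minimum weight in each $C_i$, and put $u_i=3(1-y_{e_i})$. Then

$$(Du)_j\ge\sum_{e\in\Theta_j}(1-y_e)\ge1,$$

so $u$ is feasible. By Lemma 7, the row player may use $c\mathbf 1+\mu\sum_i2\sigma_i\chi(\{e_i\})$. The resulting loss is $c(|V|-1)+\mu(2\sigma-40w^Tu)$. Comparing with (3) gives $w^Tu\le\tau+\epsilon/(40\mu)$. Lemma 3(c) now proves (iii).

**(c) There are no other optimal column strategies.** If $y$ is optimal, then so is the vector $u$ from step (b). Moreover, $x(\lambda)$ is a best response to $y$ and lies in the relative interior of $\Phi$. So $x\mapsto x^Ty$ is constant on $\Phi$. By (F3), $y$ is constant on $K$ and on each $C_i$. Thus $y=y(u)$.

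**(d) There are no other optimal row strategies.** An optimal $x$ forms an equilibrium with $y(u)$. Hence $x\in\Phi$, and the upper level sets of $x$ are tight for $y(u)$. By Lemma 8,

$$x=c'\mathbf 1+40\mu\sum_j\lambda'_j\chi(\Theta_j)$$

for some $\lambda'\ge0$ supported on the constraints with $(Du)_j=1$. The equation $x(K)=\nu-1$ gives $c'=c$. The equations $x(C_i)=\sigma_i$ then give $D^T\lambda'=w$. So $\lambda'$ is optimal by complementary slackness, and $x=x(\lambda')$.

The maps $u\mapsto y(u)$ and $\lambda\mapsto x(\lambda)$ are affine and injective, so Lemma 3(b) completes the proof of (ii). ∎

By the criterion of Fujishige (1980), the lexicographically optimal base of $G$ equals $c$ on $K$ and $1/2$ on $T$. These two values depend only on the size of the core.

**Corollary 9.** *The following hold even for simple graphs of maximum degree six that consist of two spanning trees and one edge.*

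*(a) Deciding whether $\operatorname{val}(G)$ is at least a given rational is P-complete under logspace reductions.*

*(b) Suppose $\epsilon$-optimal column strategies can be found in time $|E|^a\operatorname{polylog}(|E|/\epsilon)$, where $a\ge1$. Consider a system $Cz\le d$, $\mathbf 1^Tz\le\varrho$, $z\ge0$, with $\varrho\geq 1$, with integer data bounded by $\Lambda$, and with $N$ rows, columns and nonzeros in total. In time $N^a\operatorname{polylog}(N\Lambda/\epsilon)$ one can either find $z\ge0$ violating no constraint by more than $\epsilon$, or correctly declare the system infeasible.*

*(c) For infinitely many $G$, the value has denominator $2^{\Omega(|V|)}$, and every optimal mixed strategy of either player uses $\Omega(|V|/\log|V|)$ trees.*

**Proof.** For the system in (b), take

$$A=\begin{pmatrix}d&-C\\\varrho&-\mathbf 1^T\end{pmatrix}.$$

A feasible $z$ gives a strategy proportional to $(1,z)$ that guarantees $0$. Conversely, suppose a strategy $q=(q_0,q')$ satisfies $Aq\ge-\epsilon'\mathbf 1$ with $\epsilon'\le1/2$. The last row gives $q_0\ge1/(2\varrho+2)$. So $q'/q_0$ violates each constraint by at most $(2\varrho+2)\epsilon'$. Theorem 4(iii) now proves (b).

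In particular, the system is feasible if and only if $\operatorname{val}(G)\ge\alpha$. The standard encoding of the circuit value problem shows that feasibility is P-hard for bounded coefficients and variables in $[0,1]$ (Greenlaw et al., 1995). For such inputs our construction, including Appendix A, needs only counters and arithmetic on numbers of logarithmic length. Membership in P follows from Gupta et al. (2016). This proves (a).

For (c), take $A=(1)$ and let $b$ grow. Then $|V|=O(b)$ and $0<\beta\le2^{-b}$, while the denominator of $\alpha$ divides $4\nu-2$. So $\alpha+\beta$ has denominator at least $2^b/(4\nu-2)$. If an optimal strategy uses $k$ trees, the value is the optimum of a linear program with $k+1$ variables and integer coefficients bounded by $|V|$. By Cramer's rule, its denominator is at most $(k+1)!\,|V|^{k+1}$. ∎

## 6. Minor-closed classes

In this section we determine the minor-closed classes on which the game is universal.

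**Theorem 10.** *(i) For any nonempty rational polytopes $P$ and $Q$, there is a simple planar graph $G$ with $X(G)\cong P$ and $Y(G)\cong Q$.*

*(ii) If a minor-closed class omits some planar graph, then some rational polytope is isomorphic to neither $X(G)$ nor $Y(G)$ for any connected $G$ in the class.*

### 6.1 Planar graphs

**Key idea:** We replace the expander by a closed curve through the terminals, built from small wheels. Such a core tolerates only small changes in $u$, so we first shrink $Q$ exponentially, at polynomial cost in size. The curve crosses $T$ inside tight cycles $\Theta_j$, where an additional connection is useless to the column player.

Fix $P$ and $Q$. Let $H$ denote the incidence graph of a program, with one edge from a variable to a constraint for each entry.

**Lemma 11.** *For every $b$ there are $D$, $J_=$ and an integer vector $w$ with $\mathbf 1^Tw=O(b^2)$ and $1\le d_i\le3w_i$ such that:*

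*(a) The optimal sets of $(LP1)$ and $(LP2)$ are isomorphic to $Q$ and $P$. Every optimal $u$ has coordinates in $[1/6,5/6]$, and any two differ by at most $2^{-b}$ in each coordinate. Every optimal $\lambda$ is at least $1$ on $J_=$.*

*(b) Each constraint $j$ has at least two entries and no repeated variable, and $H-j$ is connected.*

*(c) $H$ arises from a connected plane graph $H_1$ by replacing each edge with a path through two constraints of $J_=$, each having two entries.*

**Proof.** Start with the instance of $(LP0)$ built in Lemma 3 for the matrix of Lemma 1. It has size $O(b)$. Since gates take averages, its optimal set has $\ell_\infty$-diameter at most $2^{-b}$. We modify it in three steps.

First, order the variables cyclically and add $4u_i+4u_{i'}\ge1$ for each consecutive pair. These constraints are slack at every optimum, so their optimal multipliers are zero. Now $H-j$ is connected for every constraint $j$, and consequently $H$ has no bridge.

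Second, draw $H$ with $O(b^2)$ crossings, and regard each edge as a wire from its variable to its constraint. At a crossing with incoming variables $s_1,s_2$, introduce outgoing variables $s_1',s_2'$, an auxiliary variable $s_0$, and the equations

$$s_1+s_2+2s_0=1,\qquad s_1'+s_2+2s_0=1,\qquad s_1+s_2'+2s_0=1.$$

They force $s_1'=s_1$ and $s_2'=s_2$. They can be drawn without crossings by placing $s_0$ at the center and the equations in three of the four corners. Each old constraint now uses the last variable on each of its wires. Let $H_1$ be the resulting plane graph.

Third, for each edge $(i,j)$ of $H_1$, add new variables $i',i''$ with $u_i+u_{i'}=1$ and $u_{i'}+u_{i''}=1$. Substitute $i''$ for this entry of $j$. This gives (c) and removes all repetitions.

In each of the last two steps, deleting a new constraint severs at most one edge of the preceding bridgeless graph, and leaves every new vertex attached. Deleting an old constraint also leaves the graph connected. So (b) holds.

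The old variables and the residuals of the new equations form a system of affine coordinates. When these residuals vanish, we recover the old program. The new variables then take values in $[1/6,5/6]$ at every optimum, and the diameter bound is retained.

Changing one new residual $(Du)_j-1$ by $1$ changes at most two entries of old constraints, by $1$ each. Hence every optimal dual solution extends uniquely and affinely, with $\|\pi\|_\infty\le4$. Lemma 2 with $M=5$ now gives (a). Every variable occurs in an equation, and at most once in an inequality, so $d_i\le3w_i$. ∎

Build $T$ from this program as in Section 5.1, ordering the ports according to the embedding of $H$. Draw each rim and each $\Theta_j$ as the boundary of a disc, with the leaves outside the discs. The remaining faces of $T$ correspond to the faces of $H$. Since $H-j$ is connected, the terminals of $\Theta_j$ lie on distinct such faces.

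Take the boundary of a thin neighborhood of a spanning tree of the dual of $H_1$. This is a simple closed curve that visits every face and crosses each edge of $H_1$ twice or not at all. Route the two crossings of an edge through the discs of its two new constraints, in each case from one terminal to the other. Within the faces, pull the curve out to touch each remaining terminal. The curve now meets $T$ exactly in $Z$.

The terminals divide the curve into arcs. Call an arc a *tunnel* if it lies inside a disc, and a *link* otherwise. Let $S$ be the graph consisting of $T$ and the links. It has $|S|=O(b^2)$ edges.

**Lemma 12.** *For large $b$ there are rational numbers $y_\ell\in[0,1)$, one for each link, with the following property. For every optimal $u$, the vector $\bar y(u)$ that equals $1-u_i/3$ on $C_i$ and $y_\ell$ on each link $\ell$ lies in $B(S)$. Every tight set other than $S$ is a union of cycles $\Theta_j$.*

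**Proof.** Let $S'$ be obtained from $S$ by contracting every $\Theta_j$. No link joins two terminals of one $\Theta_j$, so $S'$ is loopless. It is also 2-connected, for the following reasons.

- Deleting the vertices of $\Theta_j$ removes at most one port from each rim, so $T$ stays connected by Lemma 11(b).
- Deleting an inner vertex of a buffer separates only its leaf from $T$, and this leaf lies on a link.
- Deleting a leaf does not disconnect $T$.

Consider the face $B(S')\times\prod_jB(\Theta_j)$ of $B(S)$. Let $y'$ be the average of at most $|S|$ vertices that affinely span it. A set that is tight for $y'$ is tight on the whole face. By (F3), it is a union of cycles $\Theta_j$ or the complement of such a union. A nonempty union and its complement cannot both be tight, because a rim is a circuit meeting both. So every set other than $S$ and the unions of cycles $\Theta_j$ has slack at least $1/|S|$ for $y'$.

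Fix a rational optimal $u^\circ$ and put $\theta=1/400$. Define

$$y''_e=\frac{1-u^\circ_i/3-\theta y'_e}{1-\theta}\qquad(e\in C_i).$$

These numbers lie strictly between $1/2$ and $18/19$. By (1), $y''(\Theta_j)\le|\Theta_j|-1$, with equality for $j\in J_=$. So Lemma 5 applies to $y''$.

Contracting the whole curve leaves wheels, and the constant vector $1/2$ lies in their polytopes. By (F4), $y''$ extends to a rational point in the polytope of $S$ with the tunnels added. Each tunnel has both ends on a tight cycle, so it receives weight zero. Thus $y''\in B(S)$.

Let $y_\ell$ be the link coordinates of $(1-\theta)y''+\theta y'$, so that this point is $\bar y(u^\circ)$. Every set other than $S$ and the unions of cycles $\Theta_j$ has slack at least $\theta/|S|$ for it. In particular, $y_\ell<1$.

Replacing $u^\circ$ by another optimal $u$ changes the weight of any set by at most $|S|2^{-b}$. For large $b$ this is less than $\theta/|S|$. By (1), the total weight is unchanged and the constraints on the cycles $\Theta_j$ still hold. ∎

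A *bead* is a wheel with four rim vertices, two opposite ones being its *poles*. By (F3), the constant vector $1/2$ lies in the relative interior of its polytope. If the poles are identified, the same holds for the constant $3/8$, since two vertices then span at most two edges and three span at most five. So there are two distributions of full support:

- an *intact* bead is a random spanning tree, with marginals $1/2$;
- a *broken* bead is a random two-component spanning forest separating the poles, with marginals $3/8$.

**Proof of Theorem 10(i).** Choose an integer $L\ge2$ such that all the numbers $n_\ell=L(1-y_\ell)$ are integers and $\sum_\ell n_\ell>\sigma$. Replace each link $\ell$ by a chain of $n_\ell$ beads glued at their poles, and each tunnel by one bead. Together with $T$, this gives a simple planar graph $G$.

**(a) The column strategies.** For an optimal $u$, sample a spanning tree of $S$ with marginals $\bar y(u)$. Break every tunnel bead, break one uniformly random bead in each omitted link, and leave all other beads intact. The result is a spanning tree of $G$. Its marginals $y(u)$ are

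$$\tfrac38\ \text{ on tunnels},\qquad\tfrac12-\tfrac1{8L}\ \text{ on chains},\qquad1-\tfrac{u_i}3>\tfrac12\ \text{ on }C_i.$$

Let $F$ be tight for $y(u)$. Then $F$ meets every sampled tree in exactly $r(F)$ edges. Resampling one broken bead shows, by (F3), that $F$ contains all or none of that bead. Moving the break along a chain shows that $F$ contains all or none of that chain.

The corresponding subset of $S$ is tight for $\bar y(u)$. Indeed, in every sampled tree, the ends of each of its elements are joined by a path within $F$, and this path cannot traverse a broken bead. By Lemma 12, the part of $F$ outside the tunnels is either everything outside the tunnels or a union of tight cycles $\Theta_j$.

**(b) The row strategies.** By (F1) and (F2), the best responses to $y(u)$ form a face $\Phi$. Its factors are the polytopes of the tunnel beads, of the wheels $C_i$, and of the necklace that the chains form once the tunnels are contracted.

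Put $\mu=1/(8\sum_\ell n_\ell)$ and $c=1/2-\mu$. For an optimal $\lambda$, let $x(\lambda)$ equal $1/2$ on the tunnels and $c\mathbf 1+40\mu\sum_j\lambda_j\chi(\Theta_j)$ elsewhere.

Breaking one uniformly random bead gives a distribution of full support on the spanning trees of the necklace, with marginals $c$. Since $2\mu\sigma<1/2$, the wheel estimate in Lemma 7 also applies. So $x(\lambda)$ lies in the relative interior of $\Phi$.

A proper upper level set of $x(\lambda)$ consists of cycles $\Theta_j$ with $\lambda_j>0$, possibly together with all tunnels. In the latter case it includes the cycles surrounding the tunnels, because their multipliers are at least $1$. Adding a tunnel bead to its cycle adds $3$ to both the rank and the weight under $y(u)$. So all upper level sets are tight, and $(x(\lambda),y(u))$ is an equilibrium.

**(c) There are no other optimal strategies.** As in Section 5.3, an optimal $y$ is constant on each factor of $\Phi$. Its values on the $C_i$ define a feasible $u$ by (1). The upper level sets of $x(\lambda)$ are tight for $y$. Hence $u$ is complementary to $\lambda$, and $y=3/8$ on the tunnels. The total weight then determines the value on the chains, so $y=y(u)$ for an optimal $u$.

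An optimal $x$ lies in $\Phi$, and its upper level sets are tight for $y(u)$. By (a), it is constant on each tunnel bead, and hence equals $1/2$ there. Step (d) of Section 5.3 applies to the remaining edges, with the necklace in place of $K$. It gives $x=x(\lambda')$ for an optimal $\lambda'$.

Lemma 11(a) now gives $X(G)\cong P$ and $Y(G)\cong Q$. ∎

### 6.2 Excluding a planar minor

**Proof of Theorem 10(ii).** The graphs in the class have branchwidth at most some $k\geq 1$ (Robertson and Seymour, 1986, 1991). Consequently, given $d\ge2$ marked edges, there is a partition $E=E_1\cup E_2$ in which each side has at least $d/3$ marked edges and the two sides share at most $k$ vertices.

Put $s=2k^{2k}$ and $d=3(s+2)$. Let $Q$ be the cyclic polytope with vertices $(i,i^2,\dots,i^d)$ for $1\le i\le2d+1$. A hyperplane contains at most $d$ of these vertices, and any $s+2\le d/2$ of them span a face that is a simplex (Ziegler, 1995).

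Suppose $Y(G)\cong Q$. Mark $d$ edges whose coordinates parametrize the affine hull of $Y(G)$, and take a partition as above. Write $y=(y_1,y_2)$ accordingly.

**(a) Signatures.** The *type* of a spanning tree is the pair of partitions that its two halves induce on the shared vertices. There are at most $s/2$ types. Two trees of the same type can exchange halves. So the trees of type $\pi$ have convex hull $P_1^\pi\times P_2^\pi$ for some polytopes $P_1^\pi$ and $P_2^\pi$. Define the concave functions

$$f_l^\pi(y_l)=\min_{x_l\in P_l^\pi}x_l^Ty_l\qquad(l=1,2).$$

A point $y\in B(G)$ is optimal if and only if $f_1^\pi(y_1)+f_2^\pi(y_2)\ge\operatorname{val}(G)$ for every type $\pi$.

For each vertex $y$ of $Y(G)$, fix a distribution on trees with marginals $y$. The *signature* of $y$ lists the probability of each type and the numbers $f_1^\pi(y_1)$. We regard it as a point of $\mathbb R^s$.

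Suppose that two convex combinations $y'$ and $y''$ of vertices have the same averaged signature. We claim that $(y_1',y_2'')\in Y(G)$. It lies in $B(G)$ because the type probabilities agree. By concavity, $f_1^\pi(y_1')$ is at least the common average $\phi_\pi$ of the values $f_1^\pi$. Concavity and the optimality of the vertices also give $f_2^\pi(y_2'')\ge\operatorname{val}(G)-\phi_\pi$. This proves the claim. By symmetry, $(y_1'',y_2')\in Y(G)$.

**(b) A face on which both projections are injective.** Choose $s+2$ vertices of $Y(G)$, one at a time, keeping their projections to each of $E_1$ and $E_2$ affinely independent. Both projections of $Y(G)$ have dimension at least $s+2$. At each step the forbidden vertices therefore lie in two hyperplanes of the affine hull, so at most $2d$ of the $2d+1$ vertices are forbidden. The chosen vertices span a face $\Sigma$ on which both projections are injective.

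**(c) The contradiction.** Apply Radon's theorem to the $s+2$ signatures. It gives convex combinations $y'$ and $y''$ of disjoint sets of chosen vertices with the same averaged signature. Since $\Sigma$ is a simplex, $y'\ne y''$.

By (a), the points $(y_1',y_2'')$ and $(y_1'',y_2')$ lie in $Y(G)$. Their midpoint is $(y'+y'')/2\in\Sigma$, so both lie in the face $\Sigma$. By (b), the point $(y_1',y_2'')$ equals both $y'$ and $y''$, a contradiction.

The argument for $X(G)$ is the same, with maxima and convexity in place of minima and concavity. ∎

## Appendix A. The core

**Proof of Lemma 6.** For $k\ge2$, let $\hat K$ be the Cayley graph of $SL_2(\mathbb Z/2^k\mathbb Z)$ with generators

$$\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.$$

It is simple, connected and 4-regular, with $\nu=6\cdot8^{k-1}$ vertices. By Selberg's theorem on congruence subgroups, these graphs have edge expansion at least an absolute constant $h\in(0,1]$ (Lubotzky, 1994, Chapter 4). A connected vertex-transitive 4-regular graph is 4-edge-connected (Mader, 1971). This gives (b).

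Put $k_0=2R+2$, and take the least $k\ge k_0$ with $8^{k-k_0}\ge\sigma$. Then $\nu=O(\sigma)$ and $\nu\ge6\cdot8^{2R+1}\sigma>8R\sigma\ge32\sigma/h$. This gives (a).

There are $8^{k-k_0}$ group elements congruent to the identity modulo $2^{k_0}$. Specify any $\sigma$ of them. A word of length at most $2R$ in the generators has integer entries of absolute value at most $2^{2R}$. If it is congruent to the identity modulo $2^{k_0}$, it must therefore equal the identity. So distinct specified vertices are more than $2R$ apart, which gives (c).

Finally, one of the two entries in the top row of any group element is odd. The top row and one bottom entry therefore determine the element. With a table of inverses modulo $2^k$, the vertices and edges can be listed in time $O(\nu)$. They can also be listed in logarithmic space by direct enumeration. ∎
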